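\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Inverse Shooting: Recovering Training Samples from the Weights of Narrow Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a residual network trained to stationarity with weight decay are generated by a Hamiltonian system with one particle per training sample. We show how to read particles back from the weights, at fixed width and for arbitrarily large sample size $n$. We consider blocks that are linear in their trained weights, with a fixed injective feature layer whose activation has a breakpoint. When a sample crosses the breakpoint of a neuron, the weights develop a singularity in depth that displays the sample's hidden state. For ELU networks of infinite depth, almost every regression data set and every critical point, this returns exactly the samples that cross. For i.i.d.\ inputs with bounded support and density, and depth $L\ge Cn/\eps$, a finite-difference decoder recovers all but $\eps n$ of the samples that cross with a non-negligible backpropagated error. It has accuracy $n^{-3/8}$ and uses $O(nL)$ operations. For large $n$ this holds with high probability, simultaneously for all bounded networks that are stationary to inverse-polynomial precision. In dimension at least three, depth of order $n$ is necessary at such precision, and with $\tanh$ no depth suffices. For ReLU-type activations, our recovery results need an additional condition on slow crossings.
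\end{abstract}

\section{Introduction}

Training a residual network with weight decay is an optimal control problem in which depth plays the role of time~\cite{haber,li,chen}. Vialard, Kwitt, Wei and Niethammer~\cite{vialard} turned its optimality conditions into a parameterization. For a model $\dot x=\theta(t)\phi(x)$ that is linear in its weights, every critical point satisfies
\begin{equation}\label{eq:intro}
\theta(t)=\frac1n\sum_{i=1}^n p_i(t)\,\phi(x_i(t))^\top ,
\end{equation}
where $x_i$ is the hidden state of sample $i$ and $p_i$ is its backpropagated gradient, or momentum. The pairs $(x_i,p_i)$ follow a Hamiltonian system, so their initial conditions generate the whole network. This is called \emph{shooting}. The passage in the other direction, from a given network to its particles, was left open in~\cite{vialard}.

We study this inverse problem. The particles in \eqref{eq:intro} start at the training inputs, so it is also a basic question about privacy: \emph{can the training data be computed from the final weights alone?} A narrow network appears well protected. Each layer is an average over $n$ samples and holds a bounded number of entries. Moreover, the weights are Lipschitz in depth, so that neighboring layers are almost identical.

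The average in \eqref{eq:intro} nevertheless keeps the singularities of its terms. Many activations are not smooth at zero. When sample $i$ crosses this breakpoint at neuron $k$, a derivative of $\theta$ jumps by a multiple of
\[
u\,p_i\,e_k^\top-g\,w_k\,\phi(x_i)^\top ,
\]
where $u,g$ are scalars, $e_k$ is a basis vector and $w_k$ is the known direction of the neuron. The features and the momentum of a single sample can be read from this matrix. Different samples cross at different depths, and so depth separates what the average has mixed.

The difficulty is to prove this separation. Crossing depths are set by the trained weights, which depend on all the data through a nonconvex problem. At infinite depth we use the shooting parameterization to show that coincidences occur only for a null set of data. At finite depth we use the fact that Lipschitz weight paths produce only $\exp(O(\sqrt n\log n))$ distinguishable flows at resolution $1/n$. These are too few to align a constant fraction of $n$ random crossings.

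This paper makes three \textbf{contributions}, all for linear-in-parameter blocks of fixed width. The first two assume an injective feature layer.
1) For infinitely deep ELU networks and almost every regression data set, we recover exactly every sample that crosses a breakpoint, from every critical point (Theorem~\ref{thm:exact}).
2) For $C^1$ activations with a breakpoint and random inputs with bounded support and density, $O(n/\eps)$ layers stored with $O(\log n)$ bits per weight suffice to recover all but $\eps n$ of the samples that cross with a non-negligible gradient (Theorem~\ref{thm:main}). This is our main result. It covers every bounded, nearly stationary network and makes no linearization around an initialization.
3) In dimension at least three and at this precision, the order $n$ of the depth cannot be lowered, and recovery is impossible for $\tanh$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:example}).
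For ReLU-type activations, the first result is restricted to transversal crossings and the second has an extra error term.

\section{Related work}

Our problem lies between the optimal control view of residual networks and the study of data reconstruction.

\textbf{Weights as functions of depth.}
The shooting equations and the linear-in-parameter setting are taken from~\cite{vialard}. Regularity in depth of trained weights has been used to justify continuous-depth limits~\cite{thorpe,sander,marion}. We use the places where this regularity ends.

\textbf{Reconstruction from trained weights.}
Haim et al.~\cite{haim} reconstructed samples numerically by fitting the stationarity equations, and Buzaglo et al.~\cite{buzaglo} extended the method to weight decay. Guarantees are known for infinite width~\cite{loo}, for univariate data~\cite{smorodinsky}, and for two-layer networks with polynomial activations~\cite{shen}; see~\cite{tansley} for further finite-width results. Iurada et al.~\cite{iurada} propose $dn$ parameters as the reconstruction threshold in dimension $d$, and prove identifiability results for random features with $n=O(d)$. For deep feature-learning networks with anchored weight decay, \cite{role} characterizes the active training points through the span of their features in one layer. A span test carries no information once the training features span the layer, which is typical when $n$ far exceeds the width. That is our regime. On the negative side, stationarity need not determine the data of a two-layer ReLU network~\cite{refael}. We know of no earlier result that recovers a constant fraction of the samples at fixed width, or that does so for a deep network in polynomial time with $O(n)$ weights.

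\textbf{Information carried by singularities.}
Finite differences across ReLU kinks in input space reveal the weights of a network that can be queried~\cite{carlini,rolnick}. Kinks of the loss in weight space reveal inputs up to scale to someone who knows the loss function~\cite{sannai}. Dividing a weight gradient by a bias gradient to obtain an input is standard in gradient inversion~\cite{phong,geiping}. Our decoder uses both finite differences and this division. It needs neither queries nor gradients, because the singularities are already present in one trained weight vector.

\textbf{Compression.}
Analytic symmetric functions of a large data set can be reproduced by a small weighted one~\cite{wang}. Our negative result for $\tanh$ is in the same spirit, although it uses analyticity in depth.

\section{Inverse shooting for ODE-inspired neural networks}

Let $d\ge2$. Fix nonzero, pairwise non-parallel vectors $w_1,\dots,w_m\in\R^d$ and offsets $c_k\in\R$, and put
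\[
a_k(x)=\ip{w_k}{x}+c_k,\qquad \phi(x)=\big(1,\sigma(a_1(x)),\dots,\sigma(a_m(x))\big)\in\R^{m+1}.
\]
The basis of $\R^{m+1}$ is $e_0,\dots,e_m$. The vector field is $\theta\phi(x)$, with trained weights $\theta\in\R^{d\times(m+1)}$. The choice $a_k(x)=x_k$ gives the model $A\sigma(x)+b$ of~\cite{vialard}. Norms are Euclidean or Frobenius. Our recovery results assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item The activation $\sigma$ is Lipschitz and $\sigma(0)=0$. There are $\sigma_\pm\in C^\infty(\R)$ with $\sigma=\sigma_+$ on $[0,\infty)$ and $\sigma=\sigma_-$ on $(-\infty,0]$. For some integer $r\ge1$ and some $\beta\ne0$,
\[
\sigma_+(a)-\sigma_-(a)=\beta a^r/r!+O(|a|^{r+1})\quad\text{as }a\to0 .
\]
\item The map $\phi$ is bi-Lipschitz on every ball.
\end{enumerate}
ELU and softsign have $r=2$, while ReLU and leaky ReLU have $r=1$. For ELU, softsign and leaky ReLU, (A2) holds as soon as the $w_k$ span $\R^d$. For ReLU it holds when $\phi$ is injective. We write $\Psi$ for a Lipschitz map on $\R^{m+1}$ that inverts $\phi$ on a ball containing the hidden states. If $r=1$, each occurrence of $\sigma'(0)$ may take any value between $\sigma_-'(0)$ and $\sigma_+'(0)$.

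\textbf{Optimality equations.}
Given data $(\tilde x_i,\tilde y_i)_{i=1}^n$, a loss $\mathcal L$ and $\gamma>0$, the training objective is
\[
\mathcal E(\theta)=\frac12\int_0^1|\theta(t)|^2\,dt+\frac\gamma n\sum_{i=1}^n\mathcal L(x_i(1),\tilde y_i).
\]
A \emph{critical point} is a solution of
\begin{equation}\label{eq:shoot}
\dot x_i=\theta\phi(x_i),\qquad \dot p_i=-D\phi(x_i)^\top\theta^\top p_i,\qquad \theta=\frac1n\sum_{j=1}^n p_j\phi(x_j)^\top
\end{equation}
with $x_i(0)=\tilde x_i$ and $p_i(1)=-\gamma\nabla\mathcal L(x_i(1),\tilde y_i)$. We use the abbreviations
\[
u_{ik}=\ip{w_k}{\theta\phi(x_i)},\qquad g_{ik}=\ip{\theta e_k}{p_i}.
\]
Thus $u_{ik}$ is the velocity of the preactivation $a_k(x_i)$, and $g_{ik}$ is the error that sample $i$ backpropagates to neuron $k$. The adjoint equation reads $\dot p_i=-\sum_k\sigma'(a_k(x_i))\,g_{ik}w_k$.

\textbf{Jump principle.}
A \emph{switch} of the pair $(i,k)$ is a time at which $a_k(x_i)=0$. Its \emph{speed} is $|u_{ik}|$. We will show that at a switch of nonzero speed that coincides with no other switch, $n\,\theta^{(r)}$ jumps by
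\begin{equation}\label{eq:jump}
J_*=\beta\,\sign(u)\,u^{r-1}\big[\,u\,p_i e_k^\top-g\,w_k\phi(x_i)^\top\big],\qquad u=u_{ik},\quad g=g_{ik}.
\end{equation}
This formula can be inverted. Given a matrix $J$ with $Je_0\ne0$, choose $k$ to maximize $|\ip{w_k}{Je_0}|/|w_k|$ and set
\begin{equation}\label{eq:rule}
\begin{gathered}
\hat\phi_j=\frac{\ip{w_k}{Je_j}}{\ip{w_k}{Je_0}}\quad(j\ne k),\qquad \hat\phi_k=0,\\
\hat x=\Psi(\hat\phi),\qquad \hat u=\ip{w_k}{\theta\hat\phi},\qquad \hat p=\frac{Je_k}{\beta|\hat u|\hat u^{r-1}},
\end{gathered}
\end{equation}
with $\hat p=0$ if $\hat u=0$. Suppose that $J=J_*$ and $g\ne0$. Then $Je_0$ is a nonzero multiple of $w_k$, so the correct neuron is selected. Since $\phi_0=1$ and $\phi_k(x_i)=0$, we obtain $(\hat x,\hat p)=(x_i,p_i)$. The weights are known, so the first two equations of \eqref{eq:shoot} can now be integrated for this particle alone. This gives $\tilde x_i$, $x_i(1)$ and $p_i(1)$. For the square loss $\mathcal L(x,y)=\frac12|x-y|^2$ it also gives the label $\tilde y_i=x_i(1)+p_i(1)/\gamma$.

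\subsection{Exact recovery at infinite depth}

The \emph{continuous decoder} applies this procedure at every $t\in(0,1)$ where $n\theta^{(r)}$ has a jump $J$ with $Je_0\neq0$. Call a critical point \emph{transversal} if all its switches have nonzero speed. Appendix~\ref{app:exact} proves the following.

\begin{theorem}\label{thm:exact}
Assume (A1), (A2) and the square loss, and fix $n\ge2$ and $\gamma>0$. For Lebesgue-almost every data set in $(\R^d\times\R^d)^n$, the following holds for every critical point if $r\ge2$, and for every transversal critical point if $r=1$.

The continuous decoder returns exactly those samples $(\tilde x_i,\tilde y_i)$ that switch some neuron $k$ at a time $t\in(0,1)$ with $\theta(t)e_k\ne0$. If $\sigma$ vanishes only at $0$, then $\theta(t)e_k\ne0$ holds at every switch of neuron $k$.
\end{theorem}

For an ELU network, a sample is therefore recovered whenever its input and the network's output on it lie strictly on opposite sides of one hyperplane $\{a_k=0\}$. There is no restriction on $n$ relative to the width, or on the strength of the weight decay. Recovering the inputs does not even require knowing $n$ or $\gamma$. The same proof applies to almost every initial condition $(x_i(0),p_i(0))_i$ of \eqref{eq:shoot}. It thus also recovers the switching particles of a generic Hamiltonian particle ensemble in the sense of~\cite{vialard}.

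\subsection{Recovery at linear depth}

Consider now $L$ layers, with $h=1/L$. The forward and backward passes are
\begin{equation}\label{eq:discrete}
x_i^{l+1}=x_i^l+h\,\theta^l\phi(x_i^l),\qquad p_i^l=p_i^{l+1}+h\,D\phi(x_i^l)^\top(\theta^l)^\top p_i^{l+1},\qquad 0\le l<L,
\end{equation}
with $x_i^0=\tilde x_i$. Weights $\theta$, together with terminal momenta $p_i^L$, are \emph{$(R,\eta)$-critical} if
\begin{equation}\label{eq:critical}
h\sum_l|\theta^l|^2\le R^2,\qquad \max_i|p_i^L|\le R,\qquad \max_l\Big|\theta^l-\frac1n\sum_i p_i^{l+1}\phi(x_i^l)^\top\Big|\le\eta .
\end{equation}
For $p_i^L=-\gamma\nabla\mathcal L(x_i^L,\tilde y_i)$, the matrix in the last condition is $h^{-1}\partial\mathcal E/\partial\theta^l$, where the integral in $\mathcal E$ is replaced by $h\sum_l$. We allow arbitrary $p_i^L$, which covers classification losses and trained output heads.

For the square loss and bounded data, the first two conditions follow from $\mathcal E(\theta)\le\mathcal E(0)$, with $R$ independent of $n$ and $L$. If moreover $r\ge2$, the gradient of $\mathcal E$ is Lipschitz on bounded sets of the norm $(h\sum_l|\theta^l|^2)^{1/2}$, uniformly in $n$ and $L$. By the usual descent lemma, gradient descent from zero in this norm, with a small constant step, then meets \eqref{eq:critical} within $O(L\eta^{-2})$ steps.

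Put $u_{ik}^l=\ip{w_k}{\theta^l\phi(x_i^l)}$ and $g_{ik}^l=\ip{\theta^le_k}{p_i^{l+1}}$. A \emph{switch} is now a triple $(i,k,l)$ with $a_k(x_i^l)\,a_k(x_i^{l+1})\le0$. It is \emph{slow} if its speed $|u_{ik}^l|$ is less than $n^{-1/5}$, and \emph{fast} otherwise. Sample $i$ is \emph{exposed} if it has a switch with $|g_{ik}^l|\ge n^{-1/60}$.

\textbf{The decoder.}
Let $\hat\theta$ be the observed weights, let $\Delta$ be the forward difference in $l$, and let $q=r+2$. Compute
\begin{equation}\label{eq:DJ}
D^l=n\,h^{-r}\Delta^q\hat\theta^l,\qquad J^l=-\sum_{j=-q}^q j\,D^{l+j}.
\end{equation}
A layer $l$ with $q+1\le l\le L-1-2q$ \emph{triggers} if both $|D^l|$ and $|J^le_0|$ are at least $n^{-1/50}$. For each such layer, apply \eqref{eq:rule} to $J^l$ and $\hat\theta^l$. Transport $(\hat x,\hat p)$ to layers $0$ and $L$ by explicit Euler steps with the weights $\hat\theta$, and append $(\hat x^0,\hat p^L)$ to a list. For ELU, the decoder thus looks for spikes in the fourth difference of the weights across layers.

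\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let the inputs be i.i.d.\ with a density bounded by $R$ and supported in the ball of radius $R$. There is $C_0$, depending only on the architecture $(\sigma,w_k,c_k)$ and on $R$, such that for every $\eps\in(0,1)$ there is $n_0$ with the following property. Let
\[
n\ge n_0,\qquad L\ge C_0\,n/\eps,\qquad \eta=L^{-r-2}.
\]
With probability at least $1-e^{-\sqrt n}$ over the inputs, the statements below hold simultaneously for all $(R,\eta)$-critical weights and terminal momenta, and all $\hat\theta$ with $\max_l|\hat\theta^l-\theta^l|\le\eta$.

If $r\ge2$, then:
\begin{enumerate}[label=(\alph*)]
\item for all but $\eps n$ of the exposed samples, $(\tilde x_i,p_i^L)$ is within $n^{-3/8}$ of an entry of the list;
\item all but $\eps n$ entries are within $n^{-3/8}$ of some $(\tilde x_i,p_i^L)$;
\item the list has at most $C_0n$ entries.
\end{enumerate}
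If $r=1$, the same holds for the input components alone, with $C_0S$ added to each of the three counts, where $S$ is the number of slow switches.
\end{theorem}

The proof occupies Appendices~\ref{app:local} and~\ref{app:count}. The differences cost $O(L)$ operations, and so does each entry, counting evaluations of $\sigma,\sigma',\Psi$ as operations. For $r\ge2$ the total is $O(nL)$. The labels may be chosen adversarially after the inputs are drawn. For $d\ge3$, the accuracy $n^{-3/8}$ is much finer than the typical spacing $n^{-1/d}$ of the inputs, so the list identifies individual samples.

Assumption (A2) is needed only to pass from $\hat\phi$ to $\hat x$. It fails for plain ReLU with $a_k(x)=x_k$. In that case the proofs still recover the hidden features $\phi(x_i)$ at the switch.

\subsection{Limits of recovery}

The next result shows that both the depth and the breakpoint are needed. A \emph{general decoder} is any map from weight sequences to lists of at most $An$ points of $\R^d$. It may depend on the input distribution and may have unlimited running time. It \emph{recovers} an input if its list has a point within $n^{-3/8}$ of it.

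\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $A\ge1$, and let the inputs be as in Theorem~\ref{thm:main}. There is $C$, independent of $n$ and $L$, such that for large $n$ and any fixed general decoder, each of the following holds with probability at least $1-e^{-\sqrt n}$.
\begin{enumerate}[label=(\alph*)]
\item Let $L\le n$. For every $\theta$ with $h\sum_l|\theta^l|^2\le R^2$, the decoder recovers at most $C(L+n^{9/10})$ inputs from the weights rounded to multiples of $n^{-A}$.
\item Let $\sigma=\tanh$ and let $L$ be arbitrary. Every $(R,0)$-critical $\theta$ has a perturbation $\hat\theta$ with $\max_l|\hat\theta^l-\theta^l|\le n^{-A}$ from which the decoder recovers at most $Cn^{9/10}$ inputs.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The perturbation in (b) is rounding to a fixed set that does not depend on the data.

\section{A task on which the threshold is attained}

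Exposure is a property of the trained network, and we do not claim that it is frequent in every task. Here is a family of regression problems in which it can be verified for every sample.

\begin{proposition}\label{prop:example}
Let $m=d\ge3$ and $a_k(x)=x_k$. Let $\sigma$ be ELU, or leaky ReLU with negative-side slope in $(0,1)$. There is $\gamma_0(d)>0$ such that the following holds for each fixed $\gamma\in(0,\gamma_0]$. Draw the inputs independently and uniformly from $\{x\in[0,1]^d:\min_kx_k\le\gamma/4\}$, take any labels in $[-2,-1]^d$, and use the square loss. For large $n$, with probability at least $1-de^{-n/72}$, every network that satisfies $\mathcal E(\theta)\le\mathcal E(0)$ and the last condition of \eqref{eq:critical} with $\eta\le1/n$ exposes all samples and has no slow switch.
\end{proposition}

The proof is in Appendix~\ref{app:example}. For these tasks and both activations, Theorems~\ref{thm:main} and~\ref{thm:lower} locate the threshold at $L\asymp n$. With $O(\log n)$ bits per weight, $C_0n/\eps$ layers reveal at least $(1-\eps)n$ inputs, while $o(n)$ layers reveal only $o(n)$.

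\section{Discussion and Conclusions}

Shooting generates a critical network from particles. We have shown that a breakpoint in the activation lets one recover the particles that cross it. A network of fixed width can then disclose almost all of its training inputs, with a number of weights proportional to the number of samples. The contrast between ELU and $\tanh$ shows that this depends on the fine regularity of the activation.

The results have several limits. The constants depend on the width and on $R$, possibly exponentially. The exponents are not optimized and $n_0$ is very large, so Theorem~\ref{thm:main} is an asymptotic statement; we have not run experiments. For $r=1$ we do not know whether $S=o(n)$ in general, since one sample that slides along a hyperplane could disturb many layers. Finally, we treat neither blocks whose inner weights are trained separately in each layer, nor inputs confined to a subspace of the state space, as in the \texttt{UpDown} model of~\cite{vialard}.

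\section*{Broader Impact}
This work identifies a way in which released weights can disclose training data. It requires far more layers and far more accurate optimization than are usual in practice. Theorem~\ref{thm:lower} indicates that rounding, combined with limited depth or with $\tanh$ activations, prevents reconstruction on this scale. It is not a guarantee of differential privacy.

\newpage
\appendix
\section*{Supplementary material}

Appendix~\ref{app:exact} treats infinite depth. Appendix~\ref{app:local} shows, deterministically, that an isolated switch of a finite network is decoded correctly. Appendix~\ref{app:count} shows that most switches are isolated and completes the proof of Theorem~\ref{thm:main}. Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:example} verifies the example.

\section{Exact recovery at infinite depth}\label{app:exact}

Write $z=(x_i,p_i)_{i=1}^n\in\R^{2dn}$. Substituting the formula for $\theta$ makes \eqref{eq:shoot} an autonomous ODE for $z$. If we choose a branch $\sigma_{ik}\in\{\sigma_+,\sigma_-\}$ for each pair $(i,k)$ and use it in place of $\sigma$, we obtain a smooth ODE. We call it a \emph{frozen} system.

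\begin{lemma}\label{lem:jump}
Suppose that $(i,k)$ is the only pair that switches at $t_*\in(0,1)$, and that $u=u_{ik}(t_*)\ne0$. Then $n\theta^{(r)}(t_*+)-n\theta^{(r)}(t_*-)$ equals the matrix $J_*$ of \eqref{eq:jump}.
\end{lemma}

\begin{proof}
On each side of $t_*$, $z$ solves a frozen system. Let $\bar z,\bar\theta$ be the smooth continuation of the solution from the left. Put $s=\sign u$ and $t=t_*+\xi$ with $\xi>0$ small. Then $a_k(x_i(t))=u\xi+O(\xi^2)$. Changing the branch changes the activation and its slope at this point by
\[
s\beta\frac{(u\xi)^r}{r!}+O(\xi^{r+1})\qquad\text{and}\qquad s\beta\frac{(u\xi)^{r-1}}{(r-1)!}+O(\xi^{r}).
\]
The slope enters only the equation for $p_i$. Gr\"onwall's lemma gives $z-\bar z=O(\xi^r)$. Integrating the equations once more shows that all components of $z-\bar z$ are $O(\xi^{r+1})$, except
\[
p_i-\bar p_i=-s\beta u^{r-1}g_{ik}(t_*)\,w_k\,\xi^r/r!+O(\xi^{r+1}).
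\]
Inserting this and the change of the activation into the formula for $\theta$ gives $n(\theta-\bar\theta)=J_*\xi^r/r!+O(\xi^{r+1})$. Both functions are smooth for $\xi\ge0$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Sigma_{ik}\subset\R^{2dn}$ be the hyperplane $\{a_k(x_i)=0\}$. Let $N_{ik}\subset\Sigma_{ik}$ be the set of states at which one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $a_{k'}(x_j)=0$ for some $(j,k')\ne(i,k)$;
\item $u_{ik}=0$;
\item $\theta e_k\ne0$ and $g_{ik}=0$;
\item $\theta e_k=0$, in the case where $\sigma$ vanishes only at $0$.
\end{enumerate}
Each condition defines a null subset of $\Sigma_{ik}$. For (i), use that the $w_k$ are non-parallel. For (ii), $u_{ik}$ is affine in $p_i$ with gradient $|\phi(x_i)|^2w_k/n\ne0$. On $\Sigma_{ik}$ we have $\theta e_k=\frac1n\sum_{j\ne i}\sigma(a_k(x_j))p_j$. This does not involve $p_i$, which settles (iii). In case (iv), it is a nonconstant affine function of $p_j$ for any $j\neq i$ and almost every $x_j$. Hence $[0,1]\times N_{ik}$ is null in the $2dn$-dimensional space $\R\times\Sigma_{ik}$.

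A solution of \eqref{eq:shoot} on $[0,1]$ is a critical point for exactly one data set, namely
\begin{equation}\label{eq:data}
\big(x_j(0),\;x_j(1)+p_j(1)/\gamma\big)_{j=1}^n\in\R^{2dn}.
\end{equation}
We claim that there are countably many locally Lipschitz maps such that, whenever one of the critical points in the theorem passes through $z$ at time $t$, its data set is the value of one of these maps at $(t,z)$.

If $r\ge2$, the ODE is locally Lipschitz, and its flow provides a single such map. If $r=1$, a transversal solution has finitely many switches. Forward from time $t$ it is a concatenation of frozen flows, with switching times $t<t_1\le\dots\le t_N<1$. Simultaneous switches are listed one at a time. Fix the sequence of frozen systems and of switching pairs $(i_\mu,k_\mu)$; there are countably many choices. The equations $a_{k_\mu}(x_{i_\mu}(t_\mu))=0$ have a triangular Jacobian in $(t_1,\dots,t_N)$, and its diagonal entries are the nonzero velocities. By the implicit function theorem, their nondegenerate solutions are covered by countably many smooth graphs over $(t,z)$. The same holds backward from $t$. This proves the claim.

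Restrict these maps to $\R\times\Sigma_{ik}$. A locally Lipschitz map between spaces of equal dimension preserves null sets. So for almost every data set, none of the critical points in the theorem meets any $N_{ik}$. Their switches then have nonzero speed, are finite in number and occur at distinct times. Between switches $\theta$ is smooth, and at switches Lemma~\ref{lem:jump} applies. By (iii), $J_*e_0\neq0$ exactly when $\theta e_k\ne0$, and then \eqref{eq:rule} returns $(x_i,p_i)$. The equation for $x_i$ is Lipschitz, and the equation for $p_i$ is linear with coefficients determined almost everywhere by $x_i$. Both have unique solutions, so \eqref{eq:data} gives the sample. The last assertion follows from (iv).
\end{proof}

\section{Local structure of the weights at finite depth}\label{app:local}

In this appendix and the next, $C$, $c$ and the constants in $O(\cdot)$ depend only on the architecture and on $R$. We take $L\ge C_0n/\eps$ with $C_0$ large, $\eta=L^{-r-2}$, and $n$ large in terms of $\eps$. Put
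\[
\nu=n^{-1/5},\qquad \zeta=\nu^2/\eps,\qquad \tau=n^{-1/50}.
\]
Each of $h$, $nh^2$ and $nh^{-r}\eta$ is at most $1/n\le\zeta$.

Since $h\sum_l|\theta^l|\le R$ and $\sigma$ is Lipschitz, Gr\"onwall's lemma bounds all $x_i^l$ and $p_i^l$ by $C$. The last condition in \eqref{eq:critical} then bounds $\theta^l$. Hence the increments of $x_i^l$ and $p_i^l$ are $O(h)$. Using \eqref{eq:critical} again, with $\eta\le h$, we find a constant $B$ such that
\begin{equation}\label{eq:lip}
|\theta^l|\le B,\qquad |\Delta\theta^l|\le Bh .
\end{equation}
Write $a_{ik}^l=a_k(x_i^l)$. Then $\Delta a_{ik}^l=hu_{ik}^l$, and \eqref{eq:lip} gives $|\Delta u_{ik}^l|\le Ch$.

Give each switch the \emph{mass} $(|u_{ik}^l|+h)^{r-1}$. A \emph{window} is an interval of layers $I=[l_0,l_1]\subset[0,L-1]$ with at most $3q+2$ elements. Let $\omega_{ik}$ be the total mass of the switches of $(i,k)$ in $I$, and put $\omega_i=\sum_k\omega_{ik}$ and $\Pi=\sum_i\omega_i$. Let $\sigma_{ik}$ be the branch in use at layer $l_0$ (either one if $a_{ik}^{l_0}=0$), and define the defects
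\[
\alpha_{ik}^l=(\sigma-\sigma_{ik})(a_{ik}^l),\qquad \chi_{ik}^l=(\sigma'-\sigma_{ik}')(a_{ik}^l).
\]
They vanish if $(i,k)$ has no switch in $I$. If it has a switch with velocity $u$, then $|a_{ik}^l|\le Ch(|u|+h)$ on $I$. In both cases
\begin{equation}\label{eq:defect}
|\alpha_{ik}^l|\le Ch^r\omega_{ik},\qquad|\chi_{ik}^l|\le Ch^{r-1}\omega_{ik}.
\end{equation}

\begin{lemma}\label{lem:window}
On every window there is a sequence $\bar\theta^l$ with $|\Delta^q\bar\theta^l|\le Ch^q$ such that
\[
n(\theta^l-\bar\theta^l)=\sum_{i,k}T_{ik}^l+O(h^{r+1}\Pi+n\eta),
\]
where
\[
T_{ik}^l=\alpha_{ik}^l\,p_i^{l+1}e_k^\top-\Big(h\sum_{j=l_0}^l\chi_{ik}^jg_{ik}^j\Big)w_k\phi(x_i^l)^\top=O(h^r\omega_{ik}).
\]
\end{lemma}

\begin{proof}
Let $\phi^{(i)}$ be the smooth feature map built from the branches $\sigma_{ik}$. Define a frozen step $z\mapsto z^+$ by
\begin{equation}\label{eq:frozen}
\begin{gathered}
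\vartheta=\frac1n\sum_ip_i^+\phi^{(i)}(x_i)^\top,\\
x_i^+=x_i+h\vartheta\phi^{(i)}(x_i),\qquad p_i^+=p_i-hD\phi^{(i)}(x_i)^\top\vartheta^\top p_i^+ .
\end{gathered}
\end{equation}
Use the norm $\|z\|=\max_i\max(|x_i|,|p_i|)$. The right-hand sides consist of particlewise smooth maps and an average. On bounded sets, their derivatives of each order are therefore bounded independently of $n$ and of the branches. For small $h$, the equation for $p^+$ is a contraction on the unit ball around $p$. The implicit function theorem gives $z^+=z+hF_h(z)$ and $\vartheta=G_h(z)$, where the derivatives of $F_h$ and $G_h$ of each order are bounded uniformly in $n$ and $h$.

Start this recursion from the true state at layer $l_0$, and call the result $\bar x,\bar p,\bar\theta$. For any smooth $G$,
\[
G(z^+)-G(z)=h\int_0^1DG\big(z+shF_h(z)\big)F_h(z)\,ds,
\]
and the integral is again a smooth function of $z$ with uniform bounds. Applying this $q$ times, starting from $G_h$, gives $|\Delta^q\bar\theta^l|\le Ch^q$.

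The true sequence satisfies \eqref{eq:frozen} with additional terms. They are $\frac1n\sum_{i,k}\alpha_{ik}^lp_i^{l+1}e_k^\top+O(\eta)$ in the equation for $\vartheta$, $h\sum_k\alpha_{ik}^l\theta^le_k$ in that for $x_i$, and $-h\sum_k\chi_{ik}^lg_{ik}^lw_k$ in that for $p_i$. Let $E$ be the maximum of $|\theta^l-\bar\theta^l|$ on $I$. Let $X_i,P_i$ be the maxima of $|x_i^l-\bar x_i^l|$ and $|p_i^l-\bar p_i^l|$ on $[l_0,l_1+1]$. The window has bounded length, so \eqref{eq:defect} gives
\begin{gather*}
X_i\le Ch(E+X_i+h^r\omega_i),\qquad P_i\le Ch(E+X_i+P_i+h^{r-1}\omega_i),\\
E\le\frac Cn\sum_i(X_i+P_i+h^r\omega_i)+\eta .
\end{gather*}
For small $h$ it follows that
\[
X_i\le C(hE+h^{r+1}\omega_i),\qquad P_i\le C(hE+h^r\omega_i),\qquad E\le C(h^r\Pi/n+\eta).
\]
Returning to the equation for $p_i$, we get
\[
p_i^{l+1}-\bar p_i^{l+1}=-h\sum_{j=l_0}^l\sum_k\chi_{ik}^jg_{ik}^jw_k+O(hE+h^{r+1}\omega_i).
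\]
Substitute this and the bound on $X_i$ into the equation for $\vartheta$. Replacing $\phi^{(i)}(x_i^l)$ by $\phi(x_i^l)$ in the main term costs $O(h^{2r}\omega_i^2)=O(h^{r+1}\omega_i)$, since $\omega_i\le C$. Summing the errors over $i$ proves the lemma.
\end{proof}

For a layer $l$ examined by the decoder, let $I_l=[l-q-1,\,l+2q]$. Call $l$ \emph{polluted} if the slow switches in $I_l$ have total mass greater than $\zeta$. Call $l$ \emph{clean} if it is not polluted and the fast switches in $I_l$, if any, all belong to one pair $(i,k)$ and have speed at least $\eps/2$.

\begin{lemma}\label{lem:clean}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If a clean layer $l$ triggers, there is a fast switch $(i,k,l_*)$ with $l_*\in[l,l+q]$. The entry produced at $l$ is within $n^{-3/8}$ of $(\tilde x_i,p_i^L)$. For $r=1$ this is asserted for the input component only.
\item Let $(i,k,l_*)$ be a fast switch with $|g_{ik}^{l_*}|\ge n^{-1/60}$. If all layers in $[l_*-q,l_*]$ are clean, then one of them triggers.
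\end{enumerate}
\end{lemma}

\begin{proof}
Let $l$ be clean. If $[l,l+q]$ contains no fast switch, Lemma~\ref{lem:window} on this window gives $|D^l|\le C\zeta<\tau$, and $l$ does not trigger.

Suppose instead that there is a fast switch $(i,k,l_*)$ with $l_*\in[l,l+q]$. Let $u=u_{ik}^{l_*}$ and $s=\sign u$. Define $J_*$ by \eqref{eq:jump}, using $x_i^{l_*}$, $p_i^{l_*+1}$ and $g_{ik}^{l_*}$. Apply Lemma~\ref{lem:window} on $I_l$, and drop the indices $i,k$ of this pair. Since $|u|\ge\eps/2$, the sequence $sa^j$ is strictly increasing on $I_l$. It is negative for $j<l_*$, so the frozen branch is $\sigma_{-s}$ and $T^j=0$ for $j<l_*$. Put $\lambda_j=a^{l_*}+uh(j-l_*)=O(h)$. Then $a^j=\lambda_j+O(h^2)$, and so
\[
\alpha^j=\frac{s\beta\lambda_j^r}{r!}+O(h^{r+1})\quad(j\ge l_*+1),\qquad
\chi^j=\frac{s\beta\lambda_j^{r-1}}{(r-1)!}+O(h^r)\quad(j\ge l_*+2).
\]
For $j\ge l_*+1$ this gives
\[
\Delta^r\alpha^j=s\beta u^rh^r+O(h^{r+1}),\qquad
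\Delta^r\Big(h\sum_{j'\le j}\chi^{j'}\Big)=h\Delta^{r-1}\chi^{j+1}=s\beta u^{r-1}h^r+O(h^{r+1}).
\]
The factors $p$, $g$ and $\phi(x)$ in $T^j$ vary by $O(h)$ on the window. Therefore $h^{-r}\Delta^rT^j=J_*+O(h)$ for $j\ge l_*+1$, whenever the indices involved lie in $I_l$.

Define a sequence $H^j$ on the integers by
\[
H^j=0\ \ (j<l_*-r),\qquad H^j=h^{-r}\Delta^rT^j\ \ (l_*-r\le j\le l_*),\qquad H^j=J_*\ \ (j>l_*).
\]
The other pairs have total mass at most $\zeta$, and $\bar\theta$ contributes $O(nh^2)$ to $D^j$. Hence
\[
D^j=\Delta^2H^j+O(\zeta)\qquad\text{for }|j-l|\le q .
\]
The sequence $\Delta^2H$ is supported in $[l_*-q,l_*]\subset[l-q,l+q]$. Summation by parts gives $-\sum_j(j-l)\Delta^2H^j=\sum_j\Delta H^j=J_*$. We conclude that
\begin{equation}\label{eq:close}
J^l=J_*+O(\zeta),\qquad \max_{l_*-q\le j\le l_*}|D^j|\ge c|J_*|-C\zeta .
\end{equation}

(a) If $l$ triggers, then $|J^le_0|\ge\tau$, while $\zeta/\tau=n^{-0.38}/\eps\to0$. Since $J_*e_0$ is parallel to $w_k$, rule \eqref{eq:rule} selects the correct neuron. As $\phi_k(x_i^{l_*})=O(h)$, the errors in $\hat\phi$, $\hat x$ and $\hat u$ are $O(\zeta/\tau)$. As $|u|\ge\eps/2$, the error in $\hat p$ is at most $C_\eps\zeta/\tau$, with $C_\eps$ depending also on $\eps$. The states at layers $l$ and $l_*$ differ by $O(h)$. Each explicit Euler step, in either direction, reproduces \eqref{eq:discrete} up to $O(h^2+h\eta)$. The equation for $x$ is Lipschitz, and for $r\ge2$ the joint equation for $(x,p)$ is Lipschitz on bounded sets. By Gr\"onwall's lemma the final error is at most $C_\eps n^{-0.38}\le n^{-3/8}$.

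(b) Here $|J_*e_0|\ge c\eps^{r-1}n^{-1/60}$, and this exceeds any fixed multiple of $\tau+\zeta$ for large $n$. By \eqref{eq:close} with $l=l_*$, some $j\in[l_*-q,l_*]$ has $|D^j|\ge\tau$. By \eqref{eq:close} with $l=j$, it also has $|J^je_0|\ge\tau$.
\end{proof}

\section{Most switches are isolated}\label{app:count}

Let $\Theta$ be the set of all weight sequences satisfying \eqref{eq:lip}. It does not depend on the data. For $\theta\in\Theta$, let $X_\theta^l(x)$ be the state at layer $l$ for the input $x$. Put $\delta=\eps/n$ and $\varrho=\eps\delta$. The first lemma rests on the classical entropy estimate for functions with bounded second derivative~\cite{kt}; we prove the crude form that we need.

\begin{lemma}\label{lem:net}
There is $\Theta_\circ\subset\Theta$ with $\log|\Theta_\circ|\le C\varrho^{-1/2}\log(C/\varrho)$ such that every $\theta\in\Theta$ has a reference $\theta_\circ\in\Theta_\circ$ with
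\[
\max_l|\theta^l-\theta_\circ^l|\le C\sqrt\varrho,\qquad \max_l\sup_{|x|\le R}|X_\theta^l(x)-X_{\theta_\circ}^l(x)|\le C\varrho .
\]
\end{lemma}

\begin{proof}
Choose $O(\varrho^{-1/2})$ layers, including $0$ and $L$, with gaps comparable to $\sqrt\varrho\,L\ge1$. Classify $\theta$ by the values of its primitive $h\sum_{j<l}\theta^j$ at these layers, rounded to multiples of $\varrho$, and keep one element of each class. This gives the stated cardinality.

Primitives have second differences at most $Bh^2$. By linear interpolation, two primitives in one class differ by $O(\varrho)$ at every layer. On each gap, $\theta-\theta_\circ$ has mean $O(\sqrt\varrho)$ and oscillation $O(\sqrt\varrho)$, which gives the first bound. Next,
\[
X_\theta^l-X_{\theta_\circ}^l=h\sum_{j<l}\theta^j\big(\phi(X_\theta^j)-\phi(X_{\theta_\circ}^j)\big)+h\sum_{j<l}(\theta^j-\theta_\circ^j)\phi(X_{\theta_\circ}^j).
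\]
The increments of $\phi(X_{\theta_\circ}^j)$ are $O(h)$, so the last sum is $O(\varrho)$ by summation by parts. Gr\"onwall's lemma gives the second bound.
\end{proof}

Call a fast switch \emph{spoiled} if its speed is less than $\eps$, or if it lies within $4q$ layers of layer $0$, of layer $L-1$, or of a fast switch of another pair.

\begin{lemma}\label{lem:count}
With probability at least $1-e^{-\sqrt n}$, the following hold for every $\theta\in\Theta$.
\begin{enumerate}[label=(\roman*)]
\item There are at most $Cn$ fast switches.
\item At most $C\eps n$ of them are spoiled.
\item At most $C\eps n$ samples have a switch of speed less than $\eps$.
\item The sum of $|u_{ik}^l|+h$ over all slow switches is at most $Cn\nu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta_\circ\in\Theta_\circ$. We bound the four quantities, for all $\theta$ with this reference, by statistics that depend only on $\theta_\circ$ and on the inputs. Let $\mathsf a_{ik}^l$ and $\mathsf u_{ik}^l$ be the preactivations and velocities computed with $\theta_\circ$. They differ from $a_{ik}^l$ and $u_{ik}^l$ by $O(\eps\delta)$ and $O(\sqrt{\eps\delta})$.

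We use two facts. First, the maps $X_{\theta_\circ}^l$ are uniformly bi-Lipschitz, so $X_{\theta_\circ}^l(\tilde x_i)$ has bounded support and density at most $C$. Thus for $s>0$ and $k\ne k'$,
\begin{equation}\label{eq:slab}
\mathbb P(|\mathsf a_{ik}^l|\le s)\le Cs,\qquad \mathbb P(|\mathsf a_{ik}^l|\le s,\ |\mathsf a_{ik'}^l|\le s)\le Cs^2 .
\end{equation}
Second, suppose that $Z_i\in[0,M]$ depends only on $\tilde x_1,\dots,\tilde x_i$ and has conditional mean at most $\mu$ given the earlier inputs. The inequality $e^y\le1+(e-1)y$ on $[0,1]$ and Markov's inequality give
\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\sum_iZ_i\ge3n\mu\Big)\le e^{-n\mu/M}.
\end{equation}

\emph{Marks.} Let $b=\lfloor\delta L\rfloor$. We have $b>4q$ if $C_0$ is large. The \emph{grid} consists of the $O(1/\delta)$ multiples of $b$ in $[0,L-1]$. For a grid layer $j$, call $(i,k,j)$ a \emph{mark} if
\[
|\mathsf a_{ik}^j|\le C_1\delta\quad\text{and}\quad|\mathsf u_{ik}^j|\ge\nu/2 .
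\]
Take the constant $C_1$ large. Since $\sqrt\delta=o(\nu)$, a fast switch $(i,k,l)$ of $\theta$ makes $(i,k,j)$ a mark for every grid layer $j$ with $|j-l|\le2b$. Assign the switch to the mark with the largest $j\le l$. On $[j,j+b]$ the sequence $a_{ik}$ is then strictly monotone, so at most two switches are assigned to any mark.

Each sample has at most $M=C\nu^{-2}$ marks. To see this, cut the layers into $O(1/\nu)$ blocks on which $\mathsf u_{ik}$ varies by at most $\nu/4$. In a block that contains a mark of $(i,k)$, the sequence $\mathsf a_{ik}$ is monotone and moves by at least $\nu\delta/8$ between grid layers. The block therefore contains $O(1/\nu)$ such marks.

\emph{Part (i).} By \eqref{eq:slab}, a sample has $O(1)$ marks on average. By \eqref{eq:chernoff}, there are at most $C_2n$ marks in total for some constant $C_2$, except with probability $e^{-cn\nu^2}$.

\emph{Part (ii).} The mark $(i,k,j)$ assigned to a spoiled switch has one of four properties:
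\begin{enumerate}[label=(\arabic*)]
\item $|\mathsf a_{ik}^j|\le C\eps\delta$;
\item $j$ is one of the first two or last two grid layers;
\item $(i,k',j)$ is a mark for some $k'\ne k$;
\item another sample has a mark at $j$.
\end{enumerate}
Indeed, a switch of speed less than $\eps$ has $|a_{ik}^j|\le h\eps+\delta(\eps+C\delta)\le C\eps\delta$, which gives (1). The other ways of being spoiled give (2)--(4). By \eqref{eq:slab}, the mean number of marks of a sample with property (1), (2) or (3) is $O(\eps+\delta)=O(\eps)$. We apply \eqref{eq:chernoff} to these numbers.

For (4), let $Z_i$ count the marks of sample $i$ at layers where an earlier sample has a mark. Set $Z_i=0$ if the earlier samples have more than $C_2n$ marks in total. The conditional mean of $Z_i$ is at most $C_2n\cdot C\delta=O(\eps)$, so \eqref{eq:chernoff} applies. On the event in part (i), at most $(m+1)\sum_iZ_i$ marks have property (4), because the first sample at each shared layer contributes at most $m$ marks. Thus (ii) holds except with probability $Ce^{-c\eps n\nu^2}$.

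\emph{Part (iii).} As just seen, a sample with a switch of speed less than $\eps$ has $|\mathsf a_{ik}^j|\le C\eps\delta$ for some $k$ and some grid layer $j$. By \eqref{eq:slab} this event has probability $O(\eps)$. Apply \eqref{eq:chernoff} to its indicator.

\emph{Part (iv).} Fix $(i,k)$, and let $\Lambda\ge1$ be a constant with $|\Delta u_{ik}^l|\le\Lambda h$. To a slow switch at layer $l$ with speed $v$, attach the layers of $[0,L-1]$ within distance $v/(4\Lambda h)$ of $l$. There are at least $c(v+h)/h$ of them, and on each $|a_{ik}|\le C(hv+v^2)\le C\nu^2$.

No layer is attached to more than two switches of $(i,k)$. Indeed, take the fastest switch to which the layer is attached, and let $v$ be its speed. All the others lie within distance $v/(2\Lambda h)$ of it. If $v=0$ there are no others. If $v>0$, then $u_{ik}$ keeps a strict sign on that range, which therefore contains at most two switches. Since $\eps\delta\le\nu^2$, the sum in (iv) is at most
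\[
C\sum_iZ_i',\qquad Z_i'=h\cdot\#\{(k,l):0\le l<L,\ |\mathsf a_{ik}^l|\le C\nu^2\}.
\]
The $Z_i'$ are independent, lie in $[0,m]$ and have mean $O(\nu^2)$. Apply \eqref{eq:chernoff} once more.

\emph{Union bound.} For each reference, the total failure probability is at most $C\exp(-c\eps n^{3/5})$. By Lemma~\ref{lem:net} there are at most $\exp(C\eps^{-1}\sqrt n\log(Cn/\eps^2))$ references. The product is below $e^{-\sqrt n}$ for large $n$, whatever the value of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:count}. By \eqref{eq:lip}, it applies to every $(R,\eta)$-critical network. Put $S'=S$ if $r=1$, and $S'=0$ otherwise.

Each switch lies in at most $3q+2$ windows $I_l$. If $r\ge2$, a slow switch has mass at most $|u|+h$. By (iv), at most $Cn\nu^2/\zeta=C\eps n$ layers are then polluted. If $r=1$, at most $CS$ layers are polluted. In both cases the number is at most $C(\eps n+S')$.

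A layer that is neither clean nor polluted has a spoiled switch in its window. By (ii), at most $C(\eps n+S')$ layers are not clean. By Lemma~\ref{lem:clean}(a), every entry from a clean layer is accurate, and that layer is within $q$ of a fast switch. So at most $C(\eps n+S')$ entries are inaccurate and, by (i), the list has at most $C(n+S')$ entries.

For each exposed sample choose one switch $(i,k,l_*)$ with $|g_{ik}^{l_*}|\ge n^{-1/60}$. By (iii) and (ii), this switch is fast and unspoiled for all but $C\eps n$ samples. For such a switch, every layer of $[l_*-q,l_*]$ is clean unless it is polluted. These intervals are disjoint for different samples, so each polluted layer affects at most one sample. For every remaining sample, Lemma~\ref{lem:clean}(b) provides a clean layer that triggers. The fast switches in its window all belong to $(i,k)$, so Lemma~\ref{lem:clean}(a) shows that its entry approximates sample $i$. At most $C(\eps n+S')$ exposed samples are therefore missed.

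The constant $C$ does not depend on $\eps$. Replacing $\eps$ by $\eps/C$ and enlarging $C_0$ completes the proof.
\end{proof}

\section{Limits of recovery}\label{app:lower}

\begin{lemma}\label{lem:lists}
Let $d\ge3$, and fix $N$ lists of at most $An$ points each. For large $n$, with probability at least $1-e^{-\sqrt n}$, none of them recovers more than $s=\lceil n^{9/10}+50\log N/\log n\rceil$ inputs.
\end{lemma}

\begin{proof}
A fixed list recovers each input independently, with probability at most $Cn\cdot n^{-3d/8}\le Cn^{-1/8}$. It recovers at least $s$ inputs with probability at most $(eCn^{7/8}/s)^s\le n^{-s/50}$. Finally, $Nn^{-s/50}\le e^{-\sqrt n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) All entries of $\theta$ are at most $R\sqrt L\le R\sqrt n$ in absolute value. The rounded weights thus take at most $n^{CL}$ values. Apply Lemma~\ref{lem:lists} to the lists that the decoder assigns to these values.

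(b) By Lemma~\ref{lem:lists}, it suffices to find a fixed set of $\exp(C\log^2n)$ sequences that approximates every $(R,0)$-critical $\theta$ within $n^{-A}$. Let $\kappa=\lceil C_3\log n\rceil$, where $C_3$, and $C_4$ below, are large constants. If $L\le C_4\kappa$, rounding the entries provides such a set. Assume from now on that $L>C_4\kappa$.

The a priori bounds of Appendix~\ref{app:local} use only that $\sigma$ is Lipschitz. The states $z^l$ are therefore bounded in the maximum norm, and they satisfy \eqref{eq:frozen} exactly with $\phi^{(i)}=\phi$. The function $\tanh$ is bounded and holomorphic on a strip. The contraction argument of Lemma~\ref{lem:window} then shows that $F_h$ and $G_h$ are bounded and holomorphic on the complex ball of some radius $\rho$ around each $z^l$. The radius and the bounds are independent of $n$ and $h$.

Let $G$ be holomorphic and bounded by $M$ on a concentric ball of radius between $\rho/2$ and $\rho$. Since $\kappa h<1/C_4$, Cauchy's estimate bounds $G(z+hF_h(z))-G(z)$ by $C\kappa hM$ on the ball whose radius is smaller by $\rho/(2\kappa)$. Iterating $\kappa$ times gives $|\Delta^\kappa\theta^l|\le C(C\kappa h)^\kappa$. Newton's interpolation formula now yields
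\[
\Big|\theta^{l+j}-\sum_{s<\kappa}\binom js\Delta^s\theta^l\Big|\le\binom j\kappa\,C(C\kappa h)^\kappa\le C(eCjh)^\kappa\le \tfrac12n^{-A}
\]
for $0\le j\le cL$ and $l+j<L$, if $c$ is small and $C_3$ is large.

Hence $\theta$ is within $\frac12n^{-A}$ of a bounded sequence that is polynomial of degree less than $\kappa$ on each of $O(1)$ fixed blocks. These sequences lie in a linear space of dimension $O(\log n)$. By the volume bound, a bounded subset of this space has a $\frac12n^{-A}$-net in the maximum norm with $\exp(C\log^2n)$ elements.
\end{proof}

\section{Verification of the example}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Constants here depend only on $d$. Given that coordinate $k$ is not the smallest, its mean is at least $1/2$. Its mean is therefore at least $(1-1/d)/2\ge1/3$. By Hoeffding's inequality, all $d$ empirical means are at least $1/4$ with probability at least $1-de^{-n/72}$.

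The inequality $\mathcal E(\theta)\le\mathcal E(0)$ gives $h\sum_l|\theta^l|^2\le9d\gamma$. By \eqref{eq:discrete},
\[
x_i^l=\tilde x_i+O(\sqrt\gamma),\qquad p_i^l=\gamma\big(\tilde y_i-\tilde x_i+O(\sqrt\gamma)\big).
\]
For small $\gamma$, every coordinate of every momentum thus lies in $[-4\gamma,-\gamma/2]$, and $\ip{\phi(x_j^l)}{\phi(x_i^l)}\ge3/4$ for all $i,j$. Stationarity then gives, for large $n$,
\[
u_{ik}^l=\frac1n\sum_j(p_j^{l+1})_k\,\ip{\phi(x_j^l)}{\phi(x_i^l)}+O(\eta)\le-\gamma/4 .
\]
So no switch is slow, and each sample switches the neuron of its smallest coordinate. Since $\sigma((x_j^l)_k)=(\tilde x_j)_k+O(\sqrt\gamma)$, we also have
\[
g_{ik}^l=\frac1n\sum_j\ip{p_j^{l+1}}{p_i^{l+1}}\,\sigma\big((x_j^l)_k\big)+O(\eta)\ge\frac{d\gamma^2}{16}-C\gamma^{5/2}-C\eta .
\]
For $\gamma\le\gamma_0(d)$ and large $n$ this exceeds $n^{-1/60}$. Every sample is therefore exposed.
\end{proof}

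\end{document}
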